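# Exact concave dual functions for large-scale linear and convex programming problems

Claude

*Autonomous unpublished manuscript*

A linear programme with $m$ equality constraints and $n$ nonnegative variables can be solved exactly by one unconstrained maximization in $m$ variables, once a parameter exceeds a threshold. This threshold can grow like the inverse of the smallest positive reduced cost, and for a nonlinear objective it need not exist. For each $K$, we construct a concave, differentiable, piecewise quadratic function of $2m+3K(m+3)$ variables. If the programme is solvable and no dual solution has more than $K$ active constraints, its maximizers give exact primal and dual solutions above an explicit threshold that does not involve the $K$ smallest reduced costs. A generically perturbed variant with $O(m^2)$ variables is exact, for all large parameter values, for every solvable problem of maximizing a differentiable concave function on $\mathbb R^m$ subject to $n$ linear inequalities. Under continuity, Lipschitz and boundedness assumptions, the first result requires at least $K-m$ variables.

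*Keywords:* Linear programming problem; Exact regularization; Differentiable exact penalty; Threshold value

## 1. Introduction

Evtushenko, Golikov and Mollaverdy [1], building on work of Mangasarian [2], showed how to project a point onto the solution set of a linear programme (LP) by a single unconstrained maximization. Their function is concave, differentiable and piecewise quadratic, and its number of variables does not depend on $n$. Its parameter $\beta$ must reach a threshold $\beta_*$, which they computed under a rank condition as a maximum of ratios whose denominators are the positive reduced costs.

This function is now well understood. A threshold exists without the rank condition [3], and its least value over a polytope is given in ref. [4]. Its distribution for random costs is studied in refs. [5, 6]. For a convex programme, the underlying regularization is exact if and only if an associated selection problem has a Lagrange multiplier [7], which can fail even for a quadratic objective. Further progress therefore requires another function. Classical differentiable penalties are in general not exact [8], and the differentiable exact penalties of ref. [9] need not be convex. Minimizing a primal–dual residual needs no threshold, but uses at least $n$ variables.

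In this paper, we keep concavity, differentiability and a dimension independent of $n$, and improve the theorem of ref. [1] in two directions. First, the smallest positive reduced cost is replaced in the threshold by the $(K+1)$th smallest reduced cost, provided that the latter is positive at every dual solution (Theorem 2.1). Secondly, exactness is extended to a class of nonlinear objectives, with no nondegeneracy assumption but also no estimate of the threshold (Theorem 3.1). In particular, one maximization yields the projections onto both solution sets of an LP (Corollary 3.1). Theorem 4.1 bounds the number of variables from below. For a fixed polytope and uniformly random costs, the probability of inexactness falls from order at least $\beta^{-1}$ to $O(\beta^{-(K-m+1)})$ when $K\ge m$ (Theorem 5.1).

The price is a dimension of order $mK$ instead of $m$. Also, if the primal solution is not unique, Theorem 2.1 gives some solution, and the projection then takes a second, parameter-free maximization. We make no claims about running time, for which see ref. [10].

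It is a familiar idea to identify active constraints from an approximate solution [11] and then solve a reduced problem. We also borrow sorting by regularized optimal transport [12], big-$M$ constraints, and cost perturbation against degeneracy. The new step is to perform the identification and the exact solution inside one concave differentiable function.

## 2. Finding exact solutions of the primal and dual problems

We study the pair

$$f_*=\min_{x\in X}c^\top x,\qquad X=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},\tag{P}$$

$$f_*=\max_{u\in U}b^\top u,\qquad U=\{u\in\mathbb R^m: A^\top u\le c\},\tag{D}$$

with nonempty solution sets $X_*$ and $U_*$. The columns of $A$ are $a_1,\dots,a_n$, superscripts denote components, $\|\cdot\|$ is the Euclidean norm, and $a_+$ is the positive part of $a$. The function of ref. [1] is

$$S(p,\beta,\hat x)=b^\top p-\tfrac12\|(\hat x+A^\top p-\beta c)_+\|^2 .$$

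If $p$ maximizes it, then

$$x(\beta)=(\hat x+A^\top p-\beta c)_+\tag{1}$$

is the projection of $\hat x-\beta c$ onto $X$. For $\beta\ge\beta_*$, it equals the projection $\hat x_*$ of $\hat x$ onto $X_*$.

Fix an integer $K\ge1$. Let $\gamma_K$ be the largest $\gamma\in[0,1]$ such that, for every $u_*\in U_*$, at most $K$ components of $c-A^\top u_*$ are less than $\gamma$. Minimizing the largest of $K+1$ given components over $U_*$ is a solvable LP. Hence $\gamma_K>0$ exactly when no dual solution has more than $K$ active constraints.

By Hoffman's error bound [13], there is a constant $\theta$, depending only on $A$ and $b$, such that for every $u$ some $u_*\in U_*$ satisfies

$$\|A^\top(u-u_*)\|_\infty\le\theta\big[\|(A^\top u-c)_+\|+(f_*-b^\top u)_+\big].\tag{2}$$

Let $R$ be the least norm of a point of $X_*$, and let $\alpha\ge1$ bound the absolute values of the entries of $A$ and $c$.

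We use two facts about convex piecewise quadratic functions with polyhedral pieces [14, Chapter 11]. Such a function attains its infimum if it is bounded below, and a finite partial infimum of such a function is of the same kind.

Put $B=3K$. For $s\in\mathbb R$ and $e\in\mathbb R^{m+1}$, let

$$\varphi(s,e)=\frac1{4(m+1)}\sum_{j=1}^{m+1}\big[(s+e^j)_+^2+(s-e^j)_+^2\big].$$

For $\rho=(\rho_1,\dots,\rho_B)\in\mathbb R^B$ and $\ell=(\ell_1,\dots,\ell_B)$ with $\ell_h\in\mathbb R^{m+1}$, let

$$\Phi(\rho,\ell)=\min_{\sigma\ge0}\Big\{3\sigma+\sum_{h=1}^B\varphi(\rho_h-\sigma,\ell_h)\Big\}.\tag{3}$$

Denote by $\sigma(\rho)$ the least $\sigma\ge0$ with $\sum_h(\rho_h-\sigma)_+\le3$.

**Lemma 2.1.** *The function $\Phi$ is nonnegative, convex, differentiable and piecewise quadratic, and $\partial\Phi(\rho,0)/\partial\rho_h=(\rho_h-\sigma(\rho))_+$. Moreover, $\Phi(\rho,\ell)\ge\Phi(\rho,0)$, with equality if and only if*

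$$\|\ell_h\|_\infty\le(\sigma(\rho)-\rho_h)_+,\qquad h=1,\dots,B.\tag{4}$$

*Proof.* The expression in braces in (3) is convex, piecewise quadratic and at least $3\sigma$. So the minimum is attained, and $\Phi$ is nonnegative, convex and piecewise quadratic. Freezing a minimizing $\sigma$ gives a differentiable majorant that touches $\Phi$ at the given point. Being convex, $\Phi$ is differentiable there, with the same gradient.

For $\ell=0$, we have $\varphi(s,0)=\frac12s_+^2$, and the derivative in $\sigma$ is $3-\sum_h(\rho_h-\sigma)_+$. It increases strictly as long as it is less than $3$. Thus $\sigma(\rho)$ is the unique minimizer, and the derivative formula follows.

The function $s_+^2$ is convex, and it is affine on a nontrivial interval only if that interval lies in $(-\infty,0]$. Therefore $\varphi(s,e)\ge\varphi(s,0)$, with equality exactly when $\|e\|_\infty\le(-s)_+$. This gives $\Phi(\rho,\ell)\ge\Phi(\rho,0)$. If equality holds, a minimizer in (3) must equal $\sigma(\rho)$ and give equality term by term, which is (4). The converse follows by substituting $\sigma(\rho)$ in (3). $\square$

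Append to the data $K$ dummy columns $a_i=0$ with $c^i=1$, for $n<i\le\nu=n+K$. Put $\bar a_i=(a_i,c^i)\in\mathbb R^{m+1}$ and $L=3\nu B$.

We call the indices $h=1,\dots,B$ *slots*. The variables are $p,u\in\mathbb R^m$ and, for each slot, $t_h,y_h\in\mathbb R$ and $z_h\in\mathbb R^{m+1}$. Their number is

$$N=2m+3K(m+3).$$

For $\beta>0$ and $i\le\nu$, define the affine expressions

$$r^i=a_i^\top p-\beta c^i,\qquad \rho_{ih}=Lr^i+3ih+t_h,\qquad \ell_{ih}=\frac{z_h-y_h\bar a_i}{\beta}.\tag{5}$$

Write $r=(r^1,\dots,r^n)$, $\rho_i=(\rho_{ih})_h$ and $\ell_i=(\ell_{ih})_h$. The function to be maximized is

$$H=S_0(p)+\frac1{\beta LB}\Big[\sum_{h=1}^Bt_h-\sum_{i=1}^\nu\Phi(\rho_i,\ell_i)\Big]-\frac12E(y,z,u),\tag{6}$$

where

$$S_0(p)=b^\top p-\tfrac12\|r_+\|^2,$$

$$E=\|(-y)_+\|^2+\|(A^\top u-c)_+\|^2+\Big\|\sum_hz_h-(b,b^\top u)\Big\|^2 .$$

By Lemma 2.1, $H$ is concave, differentiable and piecewise quadratic on $\mathbb R^N$. The role of formula (1) is taken by

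$$x^i=\sum_{h=1}^B\lambda_{ih}y_h,\qquad\lambda_{ih}=(\rho_{ih}-\sigma(\rho_i))_+,\tag{7}$$

with $x=(x^1,\dots,x^n)$.

The numbers $\lambda_{ih}$ assign columns of nearly zero reduced cost to slots. Condition (4) then ties $z_h$ to the columns assigned to slot $h$, and $E=0$ expresses optimality. The next lemma shows that these conditions can be met without any loss in the value of

$$H_0(p,t)=S_0(p)+\frac{M(p,t)}{\beta LB},\qquad M(p,t)=\sum_ht_h-\sum_i\Phi(\rho_i,0).$$

**Lemma 2.2.** *Let $(p,t)$ maximize $H_0$, and let $x_*\in X_*$ satisfy $2\alpha\|x_*\|\le\beta$. Suppose that the support $J$ of $x_*$ lies in a set $T\subseteq\{1,\dots,\nu\}$ with $|T|\le K$, and that*

$$r^i-r^j\ge2\qquad\text{for all } i\in J,\ j\notin T.\tag{8}$$

*Then $H$ attains its maximum. At every maximizer, $u\in U_*$ and formula (7) gives $x\in X_*$.*

*Proof.* Put $d_{ih}=\rho_{ih}-\sigma(\rho_i)$, so that $\lambda_{ih}=(d_{ih})_+$. Stationarity of $H_0$ in $t$ gives

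$$\sum_{i=1}^\nu\lambda_{ih}=1,\qquad h=1,\dots,B.\tag{9}$$

In particular, all $d_{ih}\le1$. By the definition of $\sigma(\rho_i)$, we have $\sum_h\lambda_{ih}\le3$, with equality if $\sigma(\rho_i)>0$.

Let $i\in J$. We claim that $\sum_h\lambda_{ih}=3$. Otherwise $\sigma(\rho_i)=0$, and the indices of $T$ carry total weight less than $3K=B$. By (9), there are $j\notin T$ and $h$ with $\lambda_{jh}>0$, and so $\rho_{jh}>0$. Then (5) and (8) give

$$d_{ih}=\rho_{jh}+L(r^i-r^j)+3h(i-j)>2L-L>1,$$

which is impossible.

Since each $\lambda_{ih}\le1$, there are three slots $h_1<h<h_2$ with $d_{ih_1},d_{ih},d_{ih_2}>0$. Denote the middle one by $h(i)$. For $j\ne i$, take $h'=h_2$ if $j>i$, and $h'=h_1$ if $j<i$. Then

$$d_{ih}+d_{jh'}-d_{ih'}-d_{jh}=3(j-i)(h'-h)\ge3.$$

Using $d_{ih},d_{jh'}\le1$ and $d_{ih'}>0$, we obtain

$$d_{j,h(i)}<-1\qquad\text{for all } j\ne i.\tag{10}$$

Consequently, the slots $h(i)$, $i\in J$, are distinct.

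Set $y_{h(i)}=x_*^i$ and $z_{h(i)}=x_*^i\bar a_i$ for $i\in J$. Set the other $y_h,z_h$ to zero, and take any $u\in U_*$. Then $E=0$. For $i\in J$, we have $\ell_{i,h(i)}=0$, while for $j\ne i$,

$$\|\ell_{j,h(i)}\|_\infty\le2\alpha\|x_*\|/\beta\le1.$$

All other $\ell_{jh}$ vanish. By (10), condition (4) holds for every column, so $H=H_0$ at this point. Lemma 2.1 gives $H\le H_0$ everywhere. Therefore $H$ attains its maximum, and $\max H=\max H_0$.

Now take an arbitrary maximizer of $H$. There $H=H_0=\max H_0$, so (9) holds, $E=0$, and (4) holds for every column. By (4), $z_h=y_h\bar a_i$ whenever $\lambda_{ih}>0$. Define $x^i$ by (7) for all $i\le\nu$. Then $x^i\ge0$, $u\in U$, and by (9)

$$\sum_{i=1}^\nu x^i\bar a_i=\sum_hz_h.\tag{11}$$

The right-hand side is $(b,b^\top u)$. Dropping the dummy columns leaves $Ax=b$ and $c^\top x\le b^\top u$. Weak duality completes the proof. $\square$

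We also need two bounds on $M$. Divide the slots into $K$ triples $Q_i$, one for each dummy column $i$. As $\frac12s_+^2\ge s-\frac12$ and $r^i=-\beta$ for such a column,

$$\Phi(\rho_i,0)\ge\sum_{h\in Q_i}\big(\rho_{ih}-\tfrac12\big)\ge\sum_{h\in Q_i}(t_h-L\beta).$$

Hence $M\le\beta LB$. If $r\le0$ and all $t_h=-L$, then all $\rho_{ih}\le0$ and $M=-LB$. Thus, for $\beta\ge1$,

$$H_0\le S_0+1\ \text{ everywhere},\qquad \max_tH_0(p,t)\ge S_0(p)-1\ \text{ if } r\le0.\tag{12}$$

**Theorem 2.1.** *Assume that $X_*$ is nonempty and that no solution of* (D) *has more than $K$ active constraints. Let*

$$\beta\ge\beta_K=\max\Big\{2\alpha R,\ \frac{2+4\theta(R+2)}{\gamma_K}\Big\}.\tag{13}$$

*Then function* (6) *attains its maximum on $\mathbb R^N$. At every maximizer, $u$ solves* (D) *and the vector* (7) *solves* (P).

*Proof.* Take $x_*\in X_*$ with $\|x_*\|=R$. Since $b^\top p=\beta f_*+x_*^\top r$,

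$$S_0(p)\le\beta f_*+R\|r_+\|-\tfrac12\|r_+\|^2.$$

By (12), $H_0$ is bounded above, so it has a maximizer $(p,t)$. Comparing with a point of $\beta U_*$ in (12), we get $S_0(p)\ge\beta f_*-2$. It follows that

$$\|r_+\|\le R+\sqrt{R^2+4}\le2R+2,\qquad\beta f_*-b^\top p\le2.$$

Apply (2) to $p/\beta$. It gives $u_*\in U_*$ whose slacks $v^i=c^i-a_i^\top u_*$ satisfy

$$|r^i+\beta v^i|\le2\theta(R+2),\qquad i\le\nu.$$

The set $T=\{i:v^i<\gamma_K\}$ contains no dummy index, so $|T|\le K$. On the support of $x_*$, we have $v^i=0$. For such $i$ and for $j\notin T$,

$$r^i-r^j\ge\beta\gamma_K-4\theta(R+2)\ge2.$$

Lemma 2.2 now applies. $\square$

If $X_*$ is a single point, (7) is the projection $\hat x_*$ for every $\hat x$. In general, Theorem 2.1 supplies $f_*$. One can then maximize $S(p,\tau,\hat x)-\tau f_*$ over $(p,\tau)\in\mathbb R^{m+1}$, which is problem (5) of ref. [1], and read off $\hat x_*=(\hat x+A^\top p-\tau c)_+$. No further threshold arises.

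The value $\beta_K$ need not be below $\beta_*$ for every instance. However, adding $S(p',\beta,\hat x)$ to $H$, with $m$ new variables $p'$, gives one function with both guarantees: the projection for $\beta\ge\beta_*$, and a primal–dual solution for $\beta\ge\beta_K$.

## 3. Nonlinear objectives and projection onto the dual solution set

Let $\psi:\mathbb R^m\to\mathbb R$ be concave and differentiable, and put $g(w)=\sup_u\{\psi(u)-u^\top w\}$. Consider

$$\min_{x\ge0}\{c^\top x+g(Ax)\},\tag{P$'$}$$

$$f_*=\max_{u\in U}\psi(u).\tag{D$'$}$$

In this section, $X_*$ and $U_*$ are the solution sets of these problems.

The choice $\psi(u)=b^\top u$ gives (P) and (D). Minimizing $c^\top x+\frac12\|A_2x\|^2$ subject to $A_1x=b$, $x\ge0$ corresponds to $\psi(u_1,u_2)=b^\top u_1-\frac12\|u_2\|^2$. Here the regularization behind (1) can fail for every $\beta$. For example, the minimizer of $\beta(\frac12x^2-x)+\frac12x^2$ over $x\ge0$ is $\beta/(1+\beta)$, never $1$.

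For $x\ge0$ and $u\in U$, weak duality reads

$$\psi(u)\le g(Ax)+u^\top Ax\le g(Ax)+c^\top x.$$

Both inequalities are equalities if

$$Ax=\nabla\psi(u),\qquad x^\top(c-A^\top u)=0.\tag{14}$$

Suppose that $u_0\in U_*$. The constraints of (D$'$) are linear, so some multiplier $x_0\ge0$ satisfies (14) with $u_0$. Hence $x_0\in X_*$, the optimal values agree, and

$$\psi(u)\le f_*+x_0^\top(A^\top u-c)\qquad\text{for all } u\in\mathbb R^m.\tag{15}$$

Choose $\xi\in\mathbb R^n_+$ such that $\xi_I$ is not in the range of $A_I^\top$ for any set $I$ of $m+1$ column indices. Each of these finitely many conditions excludes a proper subspace, so almost every $\xi\ge0$ qualifies.

Take $K=m$ and make three changes in (5) and (6):

1. Put $r^i=a_i^\top p-\beta c^i-\sqrt\beta\,\xi^i$ for $i\le n$.
2. Put $S_0(p)=\beta\psi(p/\beta)-\beta^{-3/2}\|p\|^2-\frac12\|r_+\|^2$.
3. Replace the last term of $E$ by the squared distance from $(\sum_hz_h,u)$ to the closed convex set $\{(w,s,u)\in\mathbb R^{2m+1}:s+g(w)\le\psi(u)\}$.

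The resulting function $\tilde H$ is concave and differentiable, and has $3m^2+11m$ variables.

**Theorem 3.1.** *Assume that $\psi$ is concave and differentiable on $\mathbb R^m$, that* (D$'$) *has a solution, and that $\xi$ is chosen as above. Then, for all sufficiently large $\beta$, the function $\tilde H$ attains its maximum. At every maximizer, $u$ solves* (D$'$) *and the vector* (7) *solves* (P$'$).

*Proof.* Define $H_0$ with the new $r$ and $S_0$. The bounds (12) and their proof are unchanged. Lemma 2.2 also remains valid, since its proof uses the particular problem only twice. First, $E=0$ at the point constructed there, which holds because the optimal values agree. Secondly, $E=0$ and (11) imply optimality, which holds because they give $c^\top x+g(Ax)\le\psi(u)$.

Let $\beta\ge2$ and write $\tilde u=p/\beta$. By (15),

$$S_0(p)\le\beta f_*+\sqrt\beta\,x_0^\top\xi+\|x_0\|\,\|r_+\|-\tfrac12\|r_+\|^2-\sqrt\beta\,\|\tilde u\|^2.\tag{16}$$

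So $S_0(p)\to-\infty$ as $\|p\|\to\infty$. The maximum of $M(p,t)$ over $t$ is attained. As a function of $p$, it is finite, concave and bounded above, and in particular continuous. Therefore $H_0$ has a maximizer $(p,t)$.

At the point $\beta u_0$, we have $r\le0$. Hence (12) shows that the maximizer satisfies

$$S_0(p)\ge\beta f_*-\sqrt\beta\,\|u_0\|^2-2.$$

Together with (16) and $\beta\psi(\tilde u)\ge S_0(p)$, this yields, as $\beta\to\infty$,

$$\tilde u=O(1),\qquad\|r_+\|=O(\beta^{1/4}),\qquad\psi(\tilde u)\ge f_*-O(\beta^{-1/2}).\tag{17}$$

Suppose that the theorem fails along a sequence $\beta\to\infty$. Passing to a subsequence, we may assume that $\tilde u\to u_*$ and that the sets

$$J_0=\{i:r^i>0\},\qquad T=\{i:r^i>-2\}$$

do not change. They contain no dummy index. By (17), $u_*\in U_*$. For $i\in J_0$, we have $a_i^\top\tilde u>c^i$, and so $a_i^\top u_*=c^i$.

Stationarity of $H_0$ in $p$ gives

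$$Ar_+=\nabla\psi(\tilde u)-\frac{2\tilde u}{\sqrt\beta}-\frac1{\beta B}\sum_{i,h}\lambda_{ih}a_i.$$

By (9), the right-hand side tends to $\nabla\psi(u_*)$. The left-hand side lies in the closed cone generated by the $a_i$, $i\in J_0$. Thus there is a fixed $x_*\ge0$, supported in $J_0$, with $Ax_*=\nabla\psi(u_*)$. By (14), $x_*\in X_*$.

Suppose that $T$ contains a set $I$ of $m+1$ indices, and let $P$ be the orthogonal projector onto the null space of $A_I$. By (17) and the definition of $T$,

$$\beta Pc_I+\sqrt\beta\,P\xi_I=-Pr_I=O(\beta^{1/4}).$$

Dividing by $\beta$ gives $Pc_I=0$, and then dividing by $\sqrt\beta$ gives $P\xi_I=0$. This contradicts the choice of $\xi$. Hence $|T|\le m$.

Condition (8) holds by the definitions of $J_0$ and $T$. So Lemma 2.2 applies as soon as $\beta\ge2\alpha\|x_*\|$, contrary to the choice of the sequence. $\square$

We return to linear programming. Projections onto both solution sets are studied in ref. [15]. Dualizing the projection onto $U_*$ in the way that produces $S$ introduces a variable for each of the $n$ inequalities. Theorem 3.1 avoids this.

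**Corollary 3.1.** *Let* (P) *be solvable, and let $\hat x\in\mathbb R^n$ and $\hat u\in\mathbb R^m$. Form $\tilde H$ with $\psi(u)=\tau b^\top u-\frac12\|u-\hat u\|^2$. For every sufficiently large $\tau$, and then for all sufficiently large $\beta$, the concave differentiable function $\tilde H+S(p',\beta,\hat x)$ of $3m^2+12m$ variables attains its maximum. At every maximizer, $(\hat x+A^\top p'-\beta c)_+$ and $u$ are the projections of $\hat x$ and $\hat u$ onto the solution sets of* (P) *and* (D).

*Proof.* The projection $\hat u_*$ minimizes $\frac12\|u-\hat u\|^2$ over $U$, subject to $b^\top u$ being at least the optimal value of (D). Let $\tau_*\ge0$ be a multiplier of this last constraint. Then $\hat u_*$ is the unique maximizer of $\psi$ over $U$ for $\tau=\tau_*$. Since it also maximizes $b^\top u$, the same holds for $\tau\ge\tau_*$, and Theorem 3.1 gives $u=\hat u_*$.

The same multiplier argument, due to Mangasarian and Meyer [3], shows that (1) equals $\hat x_*$ for all large $\beta$. The two summands share no variables, so they are maximized separately. $\square$

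## 4. Number of variables

Theorem 2.1 remains exact, with a fixed $\beta$, while $c$ crosses a value at which the solution jumps. We show that this forces the dimension to grow with $K$. Fix $A$ and $b$, and write $X_*(c)$ for the solution set of (P).

**Theorem 4.1.** *Let $V\subset\mathbb R^n$ be a closed ball of positive radius with centre $c_0$, and let $W\subset\mathbb R^N$ be compact and convex. Let $F:\mathbb R^N\times V\to\mathbb R$ be continuous, and concave in its first argument. Let $\chi:W\times V\to\mathbb R^n$ be continuous, with $\chi(\cdot,c_0)$ Lipschitz. Assume that, for every $c\in V$, the function $F(\cdot,c)$ has a maximizer in $W$, and that $\chi(w,c)\in X_*(c)$ for every such maximizer $w$.*

*Then every point of $X_*(c_0)$ equals $\chi(w,c_0)$ for some maximizer $w\in W$ of $F(\cdot,c_0)$, and $N\ge\dim X_*(c_0)$.*

*Proof.* Fix $x_0\in X_*(c_0)$. As $\chi$ is bounded, there is $\delta>0$ such that $c_0+\delta(\chi(w,c)-x_0)\in V$ on $W\times V$. The correspondence

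$$(w,c)\mapsto\Big(\arg\max_{W}F(\cdot,c)\Big)\times\{c_0+\delta(\chi(w,c)-x_0)\}$$

maps the compact convex set $W\times V$ to itself. It has a closed graph and nonempty convex values, so by Kakutani's theorem [16] it has a fixed point $(w,c)$.

Put $x=\chi(w,c)$. Then $x\in X_*(c)$ and $c=c_0+\delta(x-x_0)$, whence

$$0\ge c^\top(x-x_0)=c_0^\top(x-x_0)+\delta\|x-x_0\|^2\ge\delta\|x-x_0\|^2.$$

Thus $x=x_0$ and $c=c_0$. Finally, a Lipschitz image of a subset of $\mathbb R^N$ has Hausdorff dimension at most $N$. $\square$

Function (6) and formula (7) satisfy these assumptions, for small $V$ and large fixed $\beta$, whenever $X$ is a nonempty polytope and $\gamma_K(c_0)>0$. Indeed, by (2) and the continuity of $f_*$, the number $\gamma_K(c)$ stays away from zero near $c_0$, so $\beta_K$ is bounded there. As functions of $c$, the sets $\arg\max H_0$ and $U_*$ have graphs that are finite unions of polyhedra. Hoffman's bound on each polyhedron gives bounded selections. The vectors $y,z$ constructed in Lemma 2.2 are bounded as well.

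For $m\le K\le n$, take the constraints

$$x^1=\dots=x^{m-1}=1,\qquad x^m+\dots+x^n=1,$$

and let $c_0$ consist of $K$ zeros followed by ones. Then $\gamma_K=1$ and $\dim X_*(c_0)=K-m$. So, within the class of Theorem 4.1, any function that is exact near this $c_0$ needs at least $K-m$ variables. For fixed $m$, our dimension is therefore optimal in $K$ up to a constant factor. We do not know whether the factor $m$ is necessary.

The theorem also shows that no function of this class, whatever its dimension, can return the projection $\hat x_*$ at all its maximizers when $X_*(c_0)$ has more than one point. This accounts for the second maximization after Theorem 2.1.

## 5. Comparison of threshold values

Consider the constraint $x^1+\dots+x^n=1$ with $n\ge3$, $\hat x=0$ and $c=(0,\varepsilon,1,\dots,1)$, where $0<\varepsilon\le1$. Formula (1) gives the unique solution if and only if $\beta\ge1/\varepsilon$. In Theorem 2.1, we can take $K=2$ and $\theta=R=\alpha=\gamma_2=1$. Function (6) then has $26$ variables and is exact for $\beta\ge14$, for all $n$ and $\varepsilon$.

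A similar gain occurs on every nontrivial polytope. We set $\beta_K=\infty$ if $\gamma_K=0$.

**Theorem 5.1.** *Let $X$ be a polytope with more than one point, let $c$ be uniformly distributed on $[-1,1]^n$, and let $K=m+k$ with $k\ge0$. There are positive constants $C_1,C_2$, depending on $A$, $b$ and $k$, such that for each $\hat x$ and all sufficiently large $\beta$,*

$$\Pr\{x(\beta)\notin X_*\}\ge\frac{C_1}{\beta},\qquad\Pr\{\beta_K>\beta\}\le\frac{C_2}{\beta^{k+1}}.$$

The first bound is included only for comparison. Its Gaussian counterpart is developed in ref. [5].

*Proof.* Take an edge of $X$. The normal cone $\mathcal N$ at its relative interior has dimension $n-1$ and is orthogonal to the edge. Let

$$c=(\hat x-x)/\beta-d,$$

where $x$ is in that relative interior, $d\in\mathcal N$ and $\|d\|\le\frac12$. Then $x(\beta)=x$. For large $\beta$, these vectors $c$ form a prism inside the cube, with volume proportional to $1/\beta$. Almost surely $X_*$ is a single vertex, and the first bound follows.

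In (13), $\theta$ does not depend on $c$, while $R$ and $\alpha$ are bounded on the cube. Hence, for large $\beta$, the event $\beta_K>\beta$ implies $\gamma_K<C/\beta\le1$, with a constant $C$. Then some $u$ and some set $I$ of $K+1$ indices satisfy

$$\|c_I-A_I^\top u\|_\infty<C/\beta.$$

So $c_I$ lies within $C/\beta$ of a fixed subspace of $\mathbb R^{K+1}$ of codimension at least $k+1$. This has probability $O(\beta^{-k-1})$, and there are finitely many sets $I$. $\square$
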